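# Fair MLE: Fitting Gaussian Graphical Models with Fairness in Place of Samples

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine *how many samples are needed to fit a Gaussian graphical model (GGM) when fairness is the only regularizer*. Maximum likelihood on $p$ nodes requires $p$ samples, and $O(p)$ generic linear constraints save only $O(\sqrt p)$ of them. We show that the node-wise bias penalty of Fair GLASSO, at any positive weight, saves a constant fraction. For $g\ge3$ equal groups and large $p$, the estimate exists almost surely exactly when $n\ge p/(g-1)$, whatever the true covariance. We then find the sharp high-probability threshold in a model with adjustable bias. For independent nodes it is $p/(2g-2)$ when $g\ge3$, and it falls as within-group correlation grows. Two groups are exceptional: a semidefinite obstruction moves the threshold strictly below $p/2$, to a constant that we characterize exactly. The group-wise penalty, in contrast, saves only a bounded number of samples.

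## 1 Introduction

GGMs are often fitted to fewer samples than nodes. The likelihood is then unbounded, and some structure must be imposed before an estimate exists. The number of samples that a given structure requires is a classical subject [3, 4, 5].

Navarro et al. [1] introduced a new kind of structure. Their Fair GLASSO penalizes precision matrices whose edges favor certain groups of nodes, either on average or node by node. They and their follow-up work [2] study how fairness affects estimation error. In Fair GLASSO, a sparsity penalty and a spectral constraint ensure that a solution exists.

This leaves two questions. First, *can fairness alone make the likelihood bounded?* Second, *how does the answer depend on the bias in the data?* Counting parameters suggests that little can be gained. Node-wise fairness imposes at most $(g-1)p$ equations on about $p^2/2$ unknowns, and a generic linear model of that dimension needs at least $p-\sqrt{2(g-1)p}$ samples for almost sure existence [5]. This count turns out to be far from the truth. Our contributions are as follows.

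- *We separate the two bias metrics of [1].* The group-wise metric saves a bounded number of samples. For $g\ge3$ and large $p$, the node-wise metric has maximum likelihood threshold exactly $\lceil p/(g-1)\rceil$.
- *We prove a sharp phase transition* for every number of groups and every level of bias in a model of group correlation.
- *We identify the mechanism.* For $g\ge3$, the threshold is the point at which the cones spanned by the groups' data stop intersecting. For $g=2$, the estimate appears strictly earlier.

Appendix A reviews related work and credits the techniques we use.

### 1.1 Notation

The data matrix $X\in\mathbb R^{n\times p}$ has independent $\mathcal N(0,\Sigma_0)$ rows with $\Sigma_0\succ0$, and $\hat\Sigma=X^\top X/n$. Group $a\in[g]$ has indicator vector $z_a$, and $Z=[z_1,\dots,z_g]$. We write $X_a$ and $d_a$ for the columns of $X$ and the entries of $d\in\mathbb R^p$ in group $a$. The off-diagonal part of $\Theta$ is $\Theta_{\bar{\mathcal D}}$. We let $\Pi$ be the orthogonal projector onto $\mathcal C=\operatorname{span}\{z_a-z_b\}$. Throughout, $G$ is a standard normal variable, and "w.h.p." means with probability tending to 1 as $p\to\infty$.

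## 2 Fair Maximum Likelihood

As in the analysis of [1], we assume the following throughout.

**AS1** (Equal groups). The number $g\ge2$ is fixed, and every group has size $\bar p=p/g\ge2$.

The group-wise metric $H(\Theta)$ of [1] is the mean squared difference between average within-group and across-group edge weights. The node-wise metric compares each node's total weight toward the different groups. Under AS1 it equals
$$H_{\rm node}(\Theta)=\frac{g^2}{(g-1)^2p^2}\,\|\Theta_{\bar{\mathcal D}}\Pi\|_F^2 .$$

**Definition 1.** For $R_H\in\{H,H_{\rm node}\}$ and $\mu_2\in(0,\infty]$, the *fair MLE* is the minimizer over $\Theta\succ0$ of
$$\operatorname{tr}(\hat\Sigma\Theta)-\log\det\Theta+\mu_2R_H(\Theta),\tag{1}$$
where $\mu_2=\infty$ imposes $R_H(\Theta)=0$. Unless stated otherwise, $R_H=H_{\rm node}$.

This is Fair GLASSO without its sparsity penalty, spectral constraint and diagonal shift.

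Call a nonzero $d\ge0$ *balanced* if $X_1d_1=\dots=X_gd_g$. Call a vector *realizable* if it is the diagonal of a matrix $R\succeq0$ with range in $\mathcal N_X:=\ker X\cap\mathcal C^\perp$. The next lemma, proved in Appendix B, reduces existence to these two notions.

**Lemma 1.**

(i) The fair MLE fails to exist if and only if there is an *escape direction*, that is, a nonzero $K\succeq0$ with $XK=0$ and $R_H(K)=0$.

(ii) For $H_{\rm node}$, the diagonal of every escape direction is balanced.

(iii) Let $d>0$ be balanced, let $D=\operatorname{diag}(d)$, and let $K_0=DV(V^\top DV)^{-1}V^\top D$, where the columns of $V$ are an orthonormal basis of $\mathcal C$. If $d-\operatorname{diag}K_0$ is realizable, then an escape direction exists for $H_{\rm node}$.

In particular, existence does not depend on $\mu_2$. An arbitrarily weak penalty saves as many samples as the exact constraint.

## 3 Sample Thresholds

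### 3.1 Arbitrary Covariance

We begin with the group-wise metric, for which counting parameters gives the right picture.

**Proposition 1.** Let $R_H=H$, and let the eigenvalues of $\Sigma_0$ lie in a fixed interval $[\underline k,\bar k]\subset(0,\infty)$. If $p-n\to\infty$, then w.h.p. the fair MLE does not exist.

The node-wise metric behaves differently.

**Theorem 1.** Let $\Sigma_0\succ0$ be arbitrary. If $n\ge p/(g-1)$, the fair MLE exists almost surely. If $g\ge3$, $p\ge p_0(g)$ and $n<p/(g-1)$, it fails to exist with positive probability.

The proofs are in Appendices B and D. With six groups, for example, one fifth of the usual sample size always suffices.

### 3.2 Sharp Threshold and the Role of Bias

A positive failure probability may still be tiny. To locate the typical threshold, we use a model with one bias parameter.

**AS2** (Group correlation). $\Sigma_0=I+\theta\Pi$ for a fixed $\theta>-1$.

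**AS3** (Proportional samples). $n/p\to\gamma\in(0,\infty)$.

Under AS2, covariances are $\theta(g-1)/p$ within groups and $-\theta/p$ across groups. Thus $\theta=0$ is fair, and $\theta>0$ is the preference for within-group correlation documented in [1].

For a nonzero, nonnegative $\phi=\phi(G)\in L^2$, define
$$Q(\phi)=\mathbb E\phi^2+\theta(\mathbb E\phi)^2,\qquad \mathsf A(\phi)=\frac{(\mathbb E\,G\phi)_+^2}{Q(\phi)},\qquad \mathsf S(\phi)=\frac{(\mathbb E\sqrt\phi)^2}{\mathbb E\phi}.$$
Since $Q(\phi)=\operatorname{Var}\phi+(1+\theta)(\mathbb E\phi)^2$, the map $\sqrt Q$ is a Hilbert norm equivalent to the $L^2$ norm. We also apply $\mathsf S$ to other random variables, and to vectors through their empirical laws. Our main result is proved in Appendix F.

**Theorem 2.** Assume AS1 to AS3, and let
$$\gamma_g(\theta)=\sup_{\phi}\ \min\Big\{\frac{\mathsf A(\phi)}{g-1},\ \mathsf S(\phi)\Big\}.\tag{2}$$
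If $\gamma>\gamma_g(\theta)$, the fair MLE exists w.h.p. If $\gamma<\gamma_g(\theta)$, then w.h.p. it does not exist.

The function $\phi$ describes the diagonal of an escape direction. The first term in (2) governs whether such a diagonal can be balanced, and the second whether it is spread evenly enough to be realizable. The next result, proved in Appendix E, shows when each term matters.

**Proposition 2.** Let $t$ be the unique solution of $t=\theta\,\mathbb E(G-t)_+$, and let $q=\mathbb P(G>t)$. Then
$$\gamma_g(\theta)=\frac{q}{g-1}\quad\text{for } g\ge3,\qquad\qquad \frac\pi4\,q\le\gamma_2(\theta)<q .$$

At $\theta=0$ we have $q=1/2$. As $\theta\downarrow-1$ we have $q\to1$, which for $g\ge3$ recovers the worst case in Theorem 1. As $\theta\to\infty$ we have $q\sim2\theta^{-1}\log\theta$. Hence the more strongly the data favor within-group correlation, the fewer samples are needed for a fair estimate to exist.

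For two groups, $q$ is the threshold at which the groups' data columns become linearly separable. The fair MLE therefore appears before the groups separate. The gap can be small: an approximate evaluation of (2), used in no proof, gives $\gamma_2(0)\approx0.498$.

## 4 Conclusion

Node-wise fairness constrains the likelihood far more than its number of equations suggests. It forces the nonnegative diagonal of every escape direction to solve $(g-1)n$ linear equations. This determines the threshold for three or more groups. For two groups, positive semidefiniteness imposes one further condition, which (2) captures exactly.

## Broader Impact

A finite fair estimate can be obtained from few samples, and strongly biased data can make this easier. Convergence of a solver is therefore not evidence that the data are sufficient or unbiased.

## A Related Work

### A.1 Existence of Gaussian Estimates

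Maximum likelihood thresholds have been studied for zero patterns [3, 4] and for symmetry constraints [3, 6]. The closest work is [5], which proves that generic linear models obey the dimension count. Theorem 1 exhibits a model of codimension $O(p)$ that beats this count by a factor approaching $g-1$. Sign constraints also give large savings [7], but they restrict every off-diagonal entry. To our knowledge, existence under bias penalties has not been studied.

### A.2 Random Convex Geometry

For two groups, the absence of balanced vectors is linear separability. Its threshold is known for independent labels, logistic models and Gaussian mixtures [8, 9, 10]. For more groups, balanced vectors describe a conic Tverberg partition. See [11] for bounds on random Tverberg partitions and [12] for intersections of several random cones. Such results can give only a sufficient condition for the fair MLE to exist. Our main work is to show that this condition is sharp for $g\ge3$, and to find what replaces it for $g=2$.

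Realizability is a form of ellipsoid fitting [13]. The Gaussian ellipsoid fitting conjecture, which concerns quadratically many points, was recently settled [14]. We need linearly many points, with unequal targets that depend on the data.

Our proofs use Gordon's inequality [15], including a block form as in [16], and spectral arguments from [17, 18, 19]. Conditioning on an empirical risk minimizer by the Kac–Rice formula follows [20]. Applying a Gaussian comparison after conditioning is in the spirit of [21].

## B Proofs of Lemma 1 and Proposition 1

**Lemma 1.** Part (i) is the usual recession argument; see [5, Theorem 2.1] for $\mu_2=\infty$. Along $I+sK$, the objective (1) tends to $-\infty$ if $K$ is an escape direction. For every other symmetric $K\ne0$, the ray leaves the domain or the objective tends to $+\infty$. Without escape directions, the closed convex sublevel set through $I$ thus contains no ray and is compact.

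For (ii), $H_{\rm node}(K)=0$ means $K\Pi=D\Pi$, where $D\neq0$ is the diagonal part of $K$. Hence $XD\Pi=0$, which is the balance condition.

For (iii), let $R$ realize $d-\operatorname{diag}K_0$. Then $K=K_0+R\succeq0$ has diagonal $d$, and it satisfies $XK=0$ and $KV=DV$. ∎

**Proposition 1.** Let $P$ project onto $\ker X=\Sigma_0^{-1/2}E$, where $E$ is a uniformly random subspace of dimension $p-n$. The matrix $\underline k\,\Sigma_0^{-1/2}P_E\Sigma_0^{-1/2}$ has norm at most 1 and range $\ker X$, so it is dominated by $P$. On the fixed $g$-dimensional range of $\Sigma_0^{-1/2}Z$, the projector $P_E$ scales squared norms by $(1+o_P(1))(p-n)/p$. Thus $\lambda_{\min}(Z^\top PZ)\to\infty$ in probability.

W.h.p. the columns $u_b$ of $PZ(Z^\top PZ)^{-1}$ therefore satisfy $\|u_b\|<1$ and $z_a^\top u_b=\delta_{ab}$. Let $R\ne0$ project onto $\ker X\cap\ker Z^\top$, and let $\rho_a$ be the trace of its $a$-th diagonal block. The matrix $N_{ab}=\|[u_b]_a\|^2$ has column sums below 1, so $c=(I-N)^{-1}\rho\ge0$.

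Set $K=R+\sum_bc_bu_bu_b^\top$. Then $z_a^\top K_{\bar{\mathcal D}}z_b=\delta_{ab}(c-\rho-Nc)_a=0$ for all $a,b$. Hence $H(K)=0$, and $K$ is an escape direction. ∎

## C Realizable Diagonals

The following lemma holds for all $d$ simultaneously, so $d$ may depend on the data.

**Lemma 2.** Assume AS1 to AS3 with $\gamma<1$, and fix $M\ge1$ and $\epsilon>0$. W.h.p., every $d\in[1/M,M]^p$ with $\mathsf S(d)\ge\gamma+\epsilon$ satisfies
$$y^\top d>0\quad\text{for all }y\ne0\text{ such that }\textstyle\sum_iy_iu_i^2\ge0\text{ on }\mathcal N_X.\tag{3}$$

By duality, (3) places $d$ in the interior of the convex cone of realizable vectors.

**Proof.** Since $\Sigma_0^{1/2}$ fixes $\mathcal C^\perp$ pointwise, we may take $\theta=0$. We place all $p$ on one probability space and prove that the claim holds eventually, almost surely. Normalize $\|y\|_1=p$.

**Lower bound on $y$.** A standard Gaussian $n\times N$ matrix has $n$-th singular value at least $\sqrt N-\sqrt n-s$ with probability at least $1-e^{-s^2/2}$. A union bound gives $\delta\in(0,1/(2g))$ and $c>0$ with the following property, eventually almost surely. For every $J\subseteq[p]$ with $|J|\ge(1-\delta)p-1$, the restriction of $X$ to $\mathbb R^J\cap\mathcal C^\perp$ has $n$-th singular value at least $c\sqrt p$. Also $\|X\|_2\le3\sqrt p$.

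Fix $i$ and take $J=\{j\ne i:y_j\le1/\delta\}$. Choose $j\in J$ in the group of $i$. There is $u'\in\mathbb R^J\cap\mathcal C^\perp$ of bounded norm with $Xu'=-X(e_i-e_j)$. Then $u=e_i-e_j+u'\in\mathcal N_X$, so $0\le y_i+\|u\|^2/\delta$. Thus $y_i\ge-C$ for a constant $C$ and all $i$.

**Uniform spectral limit.** Fix $L,\lambda>0$. For $J\subseteq[p]$ and $y_J\in[-C,L]^J$, let
$$A=\operatorname{diag}(y_J)+\tfrac\lambda pX_J^\top X_J .$$
Then $A+CI=B^\top B$, where $B$ stacks $\operatorname{diag}(y_J+C)^{1/2}$ on $\sqrt{\lambda/p}\,X_J$. For a compactly supported Lipschitz function $f$, the Hoffman–Wielandt inequality for singular values shows that $\operatorname{tr}f(A)$ is an $O(1)$-Lipschitz function of $X$. A deviation of $\eta p$ from its mean thus has probability at most $2e^{-c'\eta^2p^2}$.

There are only $e^{O(p)}$ choices of $J$ and of $y_J$ in a fixed-mesh $\ell_\infty$ net. Hence $p^{-1}(\operatorname{tr}f(A)-\mathbb E\operatorname{tr}f(A))\to0$ almost surely, uniformly in $(J,y_J)$. This holds simultaneously for all integers $L,\lambda$ and a countable dense family of $f$. We may therefore compute spectral limits as if $(J,y_J)$ were deterministic.

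**Passing to the limit.** Suppose that (3) fails along a subsequence, with $y^\top d\le0$. Along a further subsequence, the empirical law of $(y_i,d_i)$ converges weakly to that of a pair $(Y,D)$, with $\mathsf S(D)\ge\gamma+\epsilon$. Choose $\kappa\in(0,1/M)$ so small that $D'=D-\kappa\operatorname{sign}Y$ has $\mathsf S(D')>\gamma$. Then choose $L\ge\max(C,1/\delta)$, not an atom of $Y$, so large that $D_L=D'\mathbf 1_{Y\le L}$ has $\mathsf S(D_L)>\gamma$. Let $J=\{i:y_i\le L\}$.

Fix $\eta>0$. Split $u\in\mathbb R^J$ orthogonally as $u_0+u_1$ with $u_0\in\ker X_J$ and $u_1\perp\ker X_J$. On the subspace where $u_0\perp\mathcal C$, which has codimension less than $g$,
$$u^\top Au\ge-2L\|u_0\|\|u_1\|+(\lambda c^2-L)\|u_1\|^2\ge-\eta\|u\|^2$$
for a large integer $\lambda$. The limiting spectrum of $A$ thus lies in $[-\eta,\infty)$.

By the Marchenko–Pastur theorem with a deterministic additive term [17], $m(z)=\lim p^{-1}\operatorname{tr}(A-zI)^{-1}$ satisfies, for $\operatorname{Im}z>0$,
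$$m(z)=\mathbb E\,\frac{\mathbf 1_{Y\le L}}{Y+\omega(z)},\qquad\omega(z)=\frac{\gamma\lambda}{1+\lambda m(z)}-z.\tag{4}$$
On $(-\infty,-\eta)$, $m$ is analytic, positive and increasing. Hence $\omega'\le-1$ there, and $\omega(-\infty)=+\infty$. Inverting $\omega$ locally in (4) shows that the Stieltjes transform of the law of $Y$ restricted to $\{Y\le L\}$ extends analytically, with real values, across $(-\infty,-\omega(z))$ for every $z<-\eta$. By Stieltjes inversion, this law has no mass on these intervals.

At $z=-2\eta$, it follows that $Y+\omega$ is bounded below by a positive constant on $\{Y\le L\}$, that (4) holds, and that $\omega m\le\gamma+2\eta m$. By Cauchy–Schwarz,
$$(\mathbb E\sqrt{D_L})^2\le m\,\mathbb E[(Y+\omega)D_L]\le m\,\mathbb E[(Y+2\eta)D_L]+\gamma\,\mathbb ED_L .$$
Since $\mathsf S(D_L)>\gamma$ and $\eta$ is arbitrary, $\mathbb E[YD_L]\ge0$. Therefore $\mathbb E[YD-\kappa|Y|]=\mathbb E[YD']\ge0$.

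The function $yd-\kappa|y|$ is continuous and bounded below on $[-C,\infty)\times[1/M,M]$. Weak convergence and $\|y\|_1=p$ now give $\liminf y^\top d/p\ge\kappa$, a contradiction. ∎

## D Proof of Theorem 1

Recall that $g$ generic subspaces of codimension $c$ in $\mathbb R^N$ intersect in dimension $(N-gc)_+$.

**Existence.** Let $n(g-1)\ge p$. Almost surely each $X_a$ is injective, and their ranges intersect in dimension $(n-g(n-\bar p))_+=0$. No balanced vector exists, and Lemma 1 applies.

**Failure.** Deleting samples preserves escape directions, so take $n=\lceil p/(g-1)\rceil-1$. For large $p$ we have $n\ge\bar p$, and $n/p\to1/(g-1)<1$. Let $X^0$ be standard Gaussian, and set $X'=X^0(I-\Pi)$. Then $d=\mathbf 1$ is balanced for $X'$, and $\mathcal N_{X'}=\mathcal N_{X^0}$.

Almost surely, each $X'_a$ is injective. Its range is spanned by one vector common to all groups and $\bar p-1$ independent generic vectors. Working modulo the common vector, the ranges intersect in dimension $1+(n-1-g(n-\bar p))_+=p-n(g-1)$. The $n(g-1)$ balance equations thus have full rank, as do the equations defining $\mathcal N_{X'}$. Since $\mathsf S(\mathbf 1)=1$, Lemma 2 lets us fix such an $X'$ for which (3) holds at $d=\mathbf 1$.

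Every $X$ near $X'$ then has a balanced $d$ near $\mathbf 1$, and $\mathcal N_X$ is near $\mathcal N_{X'}$. Also, $d-\operatorname{diag}K_0$ is near $(1-(g-1)/p)\mathbf 1$. Condition (3) is open in the pair $(\mathcal N_X,d)$, by compactness of the set of unit vectors $y$. Lemma 1(iii) therefore applies on an open set of data matrices, which has positive probability under every $\Sigma_0$. ∎

## E Proof of Proposition 2

The map $t\mapsto t-\theta\mathbb E(G-t)_+$ has derivative at least $\min(1,1+\theta)$, so it has a unique zero. Let $\psi=(G-t)_+$. Gaussian integration by parts gives
$$Q(\psi)=\mathbb E\psi^2+t\,\mathbb E\psi=\mathbb E\,G\psi=q ,$$
so $\mathsf A(\psi)=q$. For every $\phi\ge0$,
$$\mathbb E\,G\phi\le\mathbb E\psi\phi+t\,\mathbb E\phi=\langle\psi,\phi\rangle_Q\le\sqrt{qQ(\phi)}.\tag{5}$$
Hence $\gamma_g\le q/(g-1)$.

Conditionally on $G>t$, the variable $\psi$ has increasing hazard rate. For such variables, $(\mathbb E\psi^s/\Gamma(1+s))^{1/s}$ is nonincreasing in $s>0$ [22]. Comparing $s=1/2$ with $s=1$, and using strict Cauchy–Schwarz for the upper bound, gives
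$$\pi q/4\le\mathsf S(\psi)<q.$$
Since $\pi/4>1/2$, this proves the formula for $g\ge3$. It also gives the lower bound for $g=2$.

If $\gamma_2=q$, take a maximizing sequence in (2) with $Q(\phi_k)=q$. By (5), $\phi_k\to\psi$ in $L^2$. Then $\mathsf S(\phi_k)\to\mathsf S(\psi)<q$, a contradiction. ∎

## F Proof of Theorem 2

We use the following form of Gordon's inequality [15, 16]. Let $\Gamma_a$, $h_a$, $\xi_a$, for $a\le k$, be independent standard Gaussian matrices and vectors. Let $u_a(s)$, $v_a(s')$ and $f(s,s')$ be continuous on compact index sets. Then
$$\mathbb P\Big[\min_s\max_{s'}\Big\{\sum_au_a^\top\Gamma_av_a+f\Big\}\le0\Big]\le2^k\,\mathbb P\Big[\min_s\max_{s'}\Big\{\sum_a\big(\|v_a\|h_a^\top u_a+\|u_a\|\xi_a^\top v_a\big)+f\Big\}\le0\Big].\tag{6}$$
To obtain this from [15], add $\sum_a\zeta_a\|u_a\|\|v_a\|$ to the first process, with independent standard normal $\zeta_a$. Its covariance then exceeds that of the second by
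$$\sum_a(\|u_a\|\|u_a'\|-u_a^\top u_a')(\|v_a\|\|v_a'\|-v_a^\top v_a')\ge0,$$
with equality when the minimizing indices agree. These are Gordon's hypotheses. Conditioning on all $\zeta_a\le0$ costs the factor $2^k$.

### F.1 Balanced Vectors

Let $\bar d_a$ and $\operatorname{sd}(d_a)$ be the mean and standard deviation of the entries of $d_a$, and let $d_a^\circ=d_a-\bar d_a\mathbf 1$. Under AS2 we may write
$$X_ad_a=\Gamma_ad_a^\circ+\sqrt{\bar p}\,\bar d_aw_a,\qquad w_a=\bar b+\sqrt{1+\theta}\,(b_a-\bar b),$$
where the $b_a\in\mathbb R^n$ are standard Gaussian, independent of each other and of the $\Gamma_a$, with average $\bar b$.

Let $\beta=(\beta_1,\dots,\beta_g)$ range over unit vectors with $\sum_a\beta_a=0$. Conditionally on the $b_a$, inequality (6) compares $\sum_a\beta_a^\top X_ad_a$ with
$$B(\beta,d)=\sum_a\Big[\sqrt{\bar p}\,\big(\operatorname{sd}(d_a)h_a+\bar d_aw_a\big)^\top\beta_a+\|\beta_a\|\,\xi_a^\top d_a^\circ\Big].$$
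Either $\beta$ or $d$ may serve as the minimizing index.

**Lemma 3.** If $\mathsf A(\phi)>(g-1)\gamma$ and $\epsilon>0$, there is $M$ such that w.h.p. some balanced $d\in[1/M,M]^p$ has $\mathsf S(d)\ge\mathsf S(\phi)-\epsilon$.

**Proof.** By truncation and scaling, assume that $2/M\le\phi\le M/2$ and $\mathbb E\phi=1$. Consider the compact convex set
$$\mathcal K=\Big\{d\in[1/M,M]^p:\ \bar d_a=1\text{ for all }a,\ \ p^{-1}\textstyle\sum_i\sqrt{d_i}\ge\mathbb E\sqrt\phi-\epsilon/2\Big\}.$$
If it contains no balanced vector, separation gives $\min_\beta\max_{d\in\mathcal K}\sum_a\beta_a^\top X_ad_a<0$.

In $B$, take $d_a$ to be $\phi(\xi_a)$ rescaled to have mean 1. This $d$ lies in $\mathcal K$ w.h.p. Since $\sum_a\beta_a=0$, we may center the vectors $\operatorname{sd}(d_a)h_a+w_a$ across groups. Their squared norms then equal $(1+o_P(1))\,nQ(\phi)(g-1)/g$. Uniformly in $\beta$,
$$B(\beta,d)\ge\bar p\sum_a\|\beta_a\|\Big(\mathbb E\,G\phi-\sqrt{(g-1)\gamma Q(\phi)}-o_P(1)\Big).$$
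This is positive w.h.p., and (6) completes the proof. ∎

**Failure below the threshold.** Let $\gamma<\gamma_g$, so that $\gamma<1$. Choose $\phi$ for which both terms in (2) exceed $\gamma$, and take $d$ from Lemma 3 with small $\epsilon$. Since $[K_0]_{ii}\le M^3(g-1)/p$, Lemma 2 shows that $d-\operatorname{diag}K_0$ is realizable w.h.p. Lemma 1(iii) gives an escape direction.

**Existence when $(g-1)\gamma>q$.** We now minimize over unit vectors $d\ge0$. With $\psi$ from Appendix E, put $c_1=\sqrt{\operatorname{Var}\psi}$ and $c_2=\mathbb E\psi$. Then $c_1^2+(1+\theta)c_2^2=q$ and $c_2+t=(1+\theta)c_2$. Let
$$\ell_a=c_1\operatorname{sd}(d_a)+(1+\theta)c_2\bar d_a.$$
The entrywise bound $-\xi_a\le\psi(-\xi_a)+t$ and Cauchy–Schwarz give $-\xi_a^\top d_a^\circ\le(1+o_P(1))\bar p\,\ell_a$, uniformly in $d\ge0$.

Choose $\beta_a\propto c_1(h_a-\bar h)+\sqrt{1+\theta}\,c_2(b_a-\bar b)$, with a common normalizing factor. By the law of large numbers,
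$$B(\beta,d)\ge\bar p\sum_a\|\beta_a\|\,\ell_a\Big(\sqrt{(g-1)\gamma/q}-1-o_P(1)\Big),$$
which is positive for all $d$ w.h.p. By (6), w.h.p. no balanced vector exists, so the fair MLE exists. With Proposition 2, this proves Theorem 2 for $g\ge3$.

### F.2 Existence for Two Groups

Adding samples preserves existence, so assume $\gamma_2<\gamma<q$. Flip the signs of the second group's variables. Then $\mathcal C=\operatorname{span}(\mathbf 1)$ and $\Sigma_0=I+\theta\mathbf 1\mathbf 1^\top/p$. Balanced vectors satisfy $Xd=0$, and escape directions satisfy $K\mathbf 1=\operatorname{diag}K$.

We will construct $y>-1$ in the row space of $X$ such that $\operatorname{diag}(y)$ is uniformly positive on $\mathcal N_X$.

**Profiles of balanced vectors.** For a vector $d$, let $\phi_d$ be the nondecreasing function such that $\phi_d(G)$ has the empirical law of $d$. For every $\epsilon>0$, w.h.p.
$$\text{every balanced }d\text{ has }\mathsf A(\phi_d)>\gamma-\epsilon.\tag{7}$$
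To see this, apply (6) with one block to $\min_d\max_{\|\beta\|=1}\beta^\top Xd$, over $d\ge0$ with $d^\top\Sigma_0d=p$ and $\mathsf A(\phi_d)\le\gamma-\epsilon$. The comparison value is $\min_d(\sqrt p\,\|h\|+\xi^\top\Sigma_0^{1/2}d)$. Rearrangement and the $L^2$ convergence $\phi_{-\xi}\to G$ give
$$-\xi^\top\Sigma_0^{1/2}d/p\le\mathbb E\,G\phi_d+o_P(1)$$
uniformly in $d$. The comparison value is thus positive w.h.p., which proves (7).

Also, $\mathbb E\,G\phi\le L\,\mathbb E\phi+\|G\mathbf 1_{G>L}\|_2\|\phi\|_2$. Taking $L$ large gives a constant $C$ with
$$\mathsf A(\phi)\ge\gamma/2\quad\Longrightarrow\quad\|\phi\|_2\le C\,\mathbb E\phi.\tag{8}$$

**The limiting problem.** Let
$$v_*=\max\big\{\mathbb E(2\sqrt\phi-\phi):\ \phi\ge0,\ \ \mathbb E\,G\phi\ge\sqrt{\gamma Q(\phi)}\big\}.$$
Optimizing the scale of $\phi$ turns the objective into $\mathsf S(\phi)$, so $v_*\le\gamma_2<\gamma$. The constraint is convex, and $\psi$ satisfies it strictly. By (8), the feasible points with nonnegative objective are bounded in $L^2$. The objective is continuous and strictly concave, so there is a unique maximizer $\phi_*=r^2\neq0$. Optimality of its scale gives $\mathbb Er=\mathbb Er^2=v_*$.

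The Lagrange multiplier $\sigma$ is positive, because the unconstrained maximizer $\phi=1$ is infeasible. The constraint is therefore tight. With $Q_*=Q(\phi_*)$ and $\tau=\sigma\sqrt{\gamma/Q_*}$, stationarity gives $r>0$ and
$$\tau r^2=\sigma G+1/r-1-\tau\theta v_* .\tag{9}$$
Thus $r$ is a smooth function of $G$, both $r$ and $1/r$ grow at most polynomially, and
$$r'=\frac{\sigma s}{2\tau r},\qquad s:=\frac{2\tau r^3}{1+2\tau r^3}\in(0,1).$$

**A variance inequality.** Let $c_0=\mathbb Er^3/\mathbb Er$, which is at least 1 by Cauchy–Schwarz. We claim that
$$\mathbb E\big[r(r^2-c_0)^2\big]<Q_* .\tag{10}$$
Integration by parts gives $\sqrt{\gamma Q_*}=\mathbb E\,Gr^2=(\sigma/\tau)\mathbb Es$, so $\mathbb Es=\gamma$. Moreover, $\mathbb E[sr]\le v_*<\gamma$, and hence $\mathbb E[s/r]\ge(\mathbb Es)^2/\mathbb E[sr]>\gamma$.

Multiply (9) by $r(r^2-c_0)$, which has mean zero, and integrate by parts again:
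$$\mathbb E\big[r(r^2-c_0)^2\big]=\frac{\sigma^2}{2\tau^2}\Big(3\mathbb E[sr]-c_0\mathbb E[s/r]\Big)+\frac{v_*-c_0}{\tau}<\frac{Q_*}{2\gamma}(3\gamma-\gamma)=Q_* .$$

**The certificate.** By Lemma 3, w.h.p. $\ker X$ contains a positive vector. The maximizer $\hat d$ of $\sum_i(2\sqrt{d_i}-d_i)$ over nonnegative $d\in\ker X$ is then positive. Stationarity gives $\hat\beta$ such that
$$y:=X^\top\hat\beta>-1,\qquad\hat d_i=(1+y_i)^{-2}.$$
Almost surely $\hat\beta\ne0$, since $X\mathbf 1\ne0$. The vector $\hat d$ maximizes $\mathsf S$ among balanced vectors, and its mean entry equals $\mathsf S(\hat d)$. Lemma 3, applied to $\phi_*+\epsilon\psi$ for small $\epsilon$, gives $\mathsf S(\hat d)\ge v_*-o_P(1)$.

We claim that $\phi_{\hat d}\to\phi_*$ in $L^2$, in probability. Pass to a subsequence on which the errors in the last bound and in (7) vanish almost surely. The functions $\phi_{\hat d}/\sqrt{Q(\phi_{\hat d})}$ are monotone and bounded in $L^2$. By Helly's theorem, every subsequence has a further subsequence converging in $L^1$ and weakly in $L^2$. The limit $\phi$ satisfies
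$$Q(\phi)\le1,\qquad\mathbb E\,G\phi\ge\sqrt\gamma,\qquad\mathsf S(\phi)\ge v_*.$$
Hence $\phi$ is a multiple of $\phi_*$. Tightness of the constraint forces $Q(\phi)=1$, so the convergence is strong. Finally, $\mathbb E\phi_{\hat d}=\mathsf S(\hat d)\to v_*=\mathbb E\phi_*$ fixes the scale and proves the claim.

By (10), we can fix $\eta>0$ with $v_*<(1-\eta)\gamma$ and $\mathbb E[r(r^2-c_0)^2]<(1-\eta)Q_*$. Put $\kappa=\eta/4$. For any $y>-1$, define
$$d(y)=(1+y)^{-2},\qquad\Omega=\operatorname{diag}(1+\kappa+y),\qquad e=\frac{d(y)-c_0\mathbf 1}{\sqrt{d(y)^\top\Sigma_0d(y)}} .$$
The entry $[\Omega^{-1}]_{ii}$ is a bounded continuous function of $d_i$, and it is at most $\sqrt{d_i}$. Thus w.h.p. our certificate lies in the set $\mathcal Y$ of vectors $y>-1$ with
$$\operatorname{tr}\Omega^{-1}\le(1-\eta)n,\qquad e^\top\Omega^{-1}e\le1-\eta .\tag{11}$$

**Positivity for a fixed certificate.** Fix $y\in\mathcal Y$ and $d=d(y)$. Under $\mathbb P_y$, let $\tilde X$ have $n-1$ independent $\mathcal N(0,\Sigma_0)$ rows conditioned to be orthogonal to $d$. Their covariance is
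$$\tilde\Sigma=\Sigma_0-\Sigma_0dd^\top\Sigma_0/(d^\top\Sigma_0d).$$
Let $T$ be the set of unit vectors $u\perp\mathbf 1$ with $\sum_iy_iu_i^2\le\kappa$, and let $\mathcal B$ be the event that $T$ meets $\ker\tilde X$. For $u\in T$ we have $u^\top\tilde\Sigma u=1-(e^\top u)^2$ and $u^\top\Omega u\le1+2\kappa$.

By (6), $\mathbb P_y(\mathcal B)$ is at most twice the probability that some $u\in T$ satisfies $\|h\|\sqrt{1-(e^\top u)^2}+\zeta^\top u\le0$. Here $h\sim\mathcal N(0,I_{n-1})$ and $\zeta\sim\mathcal N(0,\tilde\Sigma)$ are independent. With $f=\zeta/\|h\|$, such a $u$ obeys
$$1\le(e^\top u)^2+(f^\top u)^2\le(1+2\kappa)\,\lambda_{\max}\begin{pmatrix}e^\top\Omega^{-1}e&e^\top\Omega^{-1}f\\ e^\top\Omega^{-1}f&f^\top\Omega^{-1}f\end{pmatrix}.$$

We have $\|\Omega^{-1}\|_2\le1/\kappa$, and $\tilde\Sigma-I$ has bounded norm and rank at most 2. By Gaussian concentration, $f^\top\Omega^{-1}f$ is within $\eta/4$ of $\operatorname{tr}\Omega^{-1}/n$ and $|e^\top\Omega^{-1}f|\le\eta/4$, except with exponentially small probability. By (11), the right side of the display is then at most $(1+\eta/2)(1-\eta/2)<1$. Hence
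$$\mathbb P_y(\mathcal B)\le C'e^{-cp}\quad\text{uniformly in }y\in\mathcal Y.\tag{12}$$

**Transfer to the actual certificate.** The vector $\hat\beta$ is a zero of $F(\beta)=X\,d(X^\top\beta)$ on $\{X^\top\beta>-1\}$. There is at most one zero, because $-F$ is the gradient of the strictly convex function $\sum_i(1+[X^\top\beta]_i)^{-1}$. The absolute Jacobian determinant is
$$\mathcal J=\det(X\Lambda X^\top),\qquad\Lambda=\operatorname{diag}\big(2(1+y_i)^{-3}\big).$$

For fixed $\beta\ne0$, decompose $X$ into $y=X^\top\beta$ and $\tilde X=O_\beta^\top X$, where $O_\beta$ is an orthonormal basis of $\beta^\perp$. These two parts are independent. In these coordinates,
$$F=\big(y^\top d(y)/\|\beta\|,\ \tilde Xd(y)\big).$$
The first component involves only $y$. Its gradient vanishes only at $y=\mathbf 1$, which is not a zero. The second component is a nondegenerate linear function of $\tilde X$. The coarea (Kac–Rice) formula therefore gives, for measurable $\Psi\ge0$,
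$$\mathbb E\sum_{\beta\ne0:\,F(\beta)=0}\Psi(y,\tilde X)=\int\mathbb E_y\big[\Psi(y,\tilde X)\,\mathcal J\big]\,\nu(\mathrm d\beta,\mathrm dy).\tag{13}$$
Here $\nu$ is Lebesgue measure in $\beta$ times the law of $X^\top\beta$, weighted by $\delta(y^\top d/\|\beta\|)\,(2\pi\,d^\top\Sigma_0d)^{-(n-1)/2}$. Taking $\Psi=1$ shows that $\int\mathbb E_y[\mathcal J]\,\mathrm d\nu\le1$.

By Cauchy–Binet, $\mathcal J=\sum_{|S|=n}\det(\Lambda_{SS})\det(X_S)^2$. Under $\mathbb P_y$, each $X_S$ has, after rotation, one fixed row and $n-1$ independent, identically distributed centered Gaussian rows. Hence $\det(X_S)^2$ is distributed as a constant times $\prod_{k=1}^{n-1}\chi^2_k$, with independent factors. The second moment of this product is $n(n+1)/2\le n^2$ times its squared mean. Minkowski's inequality gives
$$(\mathbb E_y\mathcal J^2)^{1/2}\le n\,\mathbb E_y\mathcal J.$$

By Cauchy–Schwarz, (12) and (13), the probability that the certificate lies in $\mathcal Y$ and $\mathcal B$ occurs is at most $n\sqrt{C'}e^{-cp/2}$. Since $\ker X\subseteq\ker\tilde X$, w.h.p.
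$$\textstyle\sum_iy_iu_i^2\ge\kappa\|u\|^2\qquad\text{for all }u\in\mathcal N_X.\tag{14}$$

**Excluding escape directions.** Suppose that $K$ is an escape direction, scaled so that $\operatorname{tr}K=1$. Its diagonal $k=K\mathbf 1$ is balanced and sums to 1, so (7) and (8) give $\|k\|^2\le C^2/p$.

The matrix $R=K-kk^\top$ is positive semidefinite by Cauchy–Schwarz, and its range lies in $\mathcal N_X$. Using (14) and $y>-1$,
$$0=\hat\beta^\top Xk=\sum_iy_iR_{ii}+\sum_iy_ik_i^2\ge\kappa(1-\|k\|^2)-\|k\|^2>0$$
for large $p$. This contradiction completes the proof of Theorem 2. ∎

## G Limitations and Future Work

Our results concern existence. We make no claim that the fair MLE is accurate when $n<p$, and we report no experiments. All results assume equal groups. Theorem 2 further assumes AS2 and does not cover $\gamma=\gamma_g(\theta)$. The critical window, sharp thresholds for general covariances, and the exact almost sure threshold for two groups remain open.
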